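# The Price of a Centre: Exact Regret Exponents for Sparse Bayesian Functional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian functional optimization (BFO) searches a ball of a reproducing kernel Hilbert space (RKHS), and compresses each query to $d$ kernel centres to save computation. This paper asks how $d$ affects the statistical difficulty of the search. For a Matérn-$\nu$ RKHS on $[0,1]^n$, we prove that sublinear regret is possible if and only if $\theta=\nu-d+1$ is positive. In that case, with an RBF kernel on functions, the minimax regret is $T^{(\theta+n)/(2\theta+n)+o(1)}$. Each additional centre therefore costs exactly one derivative. We also determine the exponent for Matérn kernels on functions. This requires the box-counting dimension of the sparse ball, which we show to be $\max\{d(n+1),\,(d-1)n+1+n/\theta\}$. It can exceed the number of parameters, because centres can collide along curves.

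## Introduction

Many black-box problems ask for a good function, such as a control policy or an activation function. The BFO framework of (Vien, Zimmermann, and Toussaint 2018) draws candidates from a ball in an RKHS $\mathcal H_k$, and models the objective by a Gaussian process (GP) with a second kernel $K$ on $\mathcal H_k$. Its regret bound has order $\sqrt{T\beta_T\gamma_T}$, where the information gain $\gamma_T$ is left unestimated. The full ball contains infinitely many orthogonal vectors of equal length, so $\gamma_T$ is linear there and the bound does not imply convergence.

The algorithm, however, only evaluates functions $h=\sum_{i=1}^d\alpha_ik(x_i,\cdot)$, because it sparsifies every query. These functions have finitely many parameters. Does sparsification make the problem learnable, and what does one more centre cost?

Let $k$ have smoothness $\nu$ on $\mathbb R^n$, and let $K$ have smoothness $s$, with $s=\infty$ for the RBF kernel. Put
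$$\theta=\nu-d+1,\qquad P=d(n+1),\qquad Q=(d-1)n+1,$$
and, when $\theta>0$,
$$D=\max\Big\{P,\;Q+\frac n\theta\Big\},\qquad q=\max\Big\{\frac Ds,\;\frac n\theta\Big\}.\tag{1}$$

Our answer has three parts. **First**, there is a sharp threshold. If $\theta\le0$, the minimax regret over the sparse ball is linear, and samples of the prior are unbounded on it. **Second**, if $\theta>0$, the sparse ball has box-counting dimension $D$. This exceeds the parameter count $P$ exactly when $\theta<n/(n+d-1)$. **Third**, if $\theta>0$, then $\gamma_T=T^{q/(2+q)+o(1)}$ and the minimax regret is $T^{(1+q)/(2+q)+o(1)}$. We also treat an RBF kernel $k$, and the effect of bounding the weights.

The closest work on this domain is (Sartor et al. 2026), who optimize the acquisition directly over sparse expansions, describe the generic ones as a $P$-dimensional manifold, and evaluate the method empirically. The regret analysis of (Shilton et al. 2020) assumes a finite effective dimension. For general kernels, minimax regret is $\sqrt{T\gamma_T}$ up to logarithms on domains with polynomial-size nets (Valko et al. 2013; Li and Scarlett 2022; Ma and Scarlett 2026). The order of $\gamma_T$ is known for standard kernels on a cube (Vakili, Khezeli, and Picheny 2021; Janz, Akhavan, and Tsybakov 2026). Those rates do not cover the sparse ball, whose weights are unbounded. It is classical that colliding centres produce derivatives of the kernel (de Boor 1969), and collisions also govern super-resolution (Batenkov, Goldman, and Yomdin 2021). To our knowledge, the regret threshold and both exponents in (1) are new.

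## Background

Constants $c,C>0$ may depend on $d$, $n$, the kernels and other fixed parameters. We write $X=(X_1,\dots,X_n)$ for the coordinate functions on $\mathbb R^n$, and $\|\cdot\|$ for the norm of $\mathcal H_k$.

### Kernels

Unless stated otherwise, $k$ is Matérn-$\nu$. Its spectral density is comparable to $(1+|\omega|^2)^{-\nu-n/2}$, so $\mathcal H_k=H^{\nu+n/2}(\mathbb R^n)$. This space embeds in $C^m$ for integers $m<\nu$. For fixed $\varphi\in C_c^\infty$,
$$\|\varphi((\cdot-z)/\tau)\|\le C\tau^{-\nu}\qquad(0<\tau\le C).\tag{2}$$

The kernel on functions is
$$K(g,h)=\int e^{-u\|g-h\|^2/2}\rho(du),\qquad \rho((u,\infty))=u^{-s+o(1)}\quad(u\to\infty),$$
where $\rho$ is a probability measure on $(0,\infty)$ and $0<s\le\infty$. The value $s=\infty$ means decay faster than every power, as for the RBF and rational quadratic kernels. An inverse gamma law of shape $s$ gives the Matérn-$s$ kernel. A feature map, with values in a vector-valued $L^2(\rho)$, is
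$$\Phi(h)(u)=e^{-u\|h\|^2/2}\bigoplus_{m\ge0}u^{m/2}h^{\otimes m}/\sqrt{m!}.\tag{3}$$
For $0<s_0<\min\{s,1\}$, the moment $\int u^{s_0}d\rho$ is finite, and hence
$$\|\Phi(g)-\Phi(h)\|\le C\|g-h\|^{s_0}.\tag{4}$$

### Known Results

**F1: Spline wavelets** (Chui and Wang 1992; Cohen 2003, Chapter 3). The space $H^{\nu+n/2}(\mathbb R^n)$ has a Riesz basis
$$\psi_\lambda(x)=2^{-j\nu}\psi(2^j(x-z_\lambda)),\qquad j=j(\lambda)\ge0,\quad z_\lambda\in2^{-j}\mathbb Z^n.$$
Here $\psi$ ranges over finitely many compactly supported $C^d$ functions that are polynomial on every dyadic cube of side $1/2$. We call $j$ the level of $\lambda$. With $\hat h_\lambda=\langle h,\psi_\lambda\rangle$ and the dual basis $(e_\lambda)$, we have $h=\sum\hat h_\lambda e_\lambda$ and $\|h\|^2\asymp\sum\hat h_\lambda^2$.

**F2: Kergin interpolation** (Kergin 1980; Micchelli 1980). For $\varphi\in C^{d-1}$ and $x\in\{x_1,\dots,x_d\}$,
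$$\varphi(x)=\sum_{m=0}^{d-1}\int_{\Sigma_m}\nabla^m\varphi\Big(\sum_{i=1}^{m+1}t_ix_i\Big)[x-x_1,\dots,x-x_m]\,dt,$$
where the standard simplex $\Sigma_m$ carries the uniform measure of mass $1/m!$.

**F3: Sign patterns** (Warren 1968; Pollack and Roy 1993). Any $M$ real polynomials of bounded degree in $p$ variables realize $O(M^p)$ patterns in $\{-,0,+\}^M$.

**F4: Finite kernel bandits** (Li and Scarlett 2022, Theorem 1). Consider $M$ actions, an objective of RKHS norm at most $B$, and Gaussian noise. Some algorithm has regret at most $(B+\sqrt{\log(M/\delta)})\sqrt{T\gamma_T}$, up to logarithmic factors, with probability $1-\delta$.

## Functional Optimization with $d$ Centres

### Problem Statement

Let $\Omega=[0,1]^n$. The *sparse ball* is
$$S=\Big\{h=\sum_{i=1}^d\alpha_ik(x_i,\cdot):\ \alpha_i\in\mathbb R,\ x_i\in\Omega,\ \|h\|\le1\Big\}.$$
Other radii amount to rescaling $\rho$. In round $t$ the learner picks $h_t\in S$ and observes $f(h_t)$ with independent $\mathcal N(0,\sigma^2)$ noise. For fixed $B,\sigma>0$, define
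$$R_T=\sum_{t\le T}\big(\sup_Sf-f(h_t)\big),\qquad R_T^*=\inf_{\text{policies}}\ \sup_{\|f\|_K\le B}\mathbb E R_T,$$
$$\gamma_T=\sup_{h_1,\dots,h_T\in S}\tfrac12\log\det\big(I+\sigma^{-2}[K(h_i,h_{i'})]_{i,i'}\big).$$
Let $N(\epsilon)$ be the least number of $\epsilon$-balls centred in $S$ that cover $S$.

We associate with $h$ the measure $\mu=\sum\alpha_i\delta_{x_i}$, so that $\langle h,\varphi\rangle=\mu(\varphi)$. At each level, at most $C$ coefficients $\hat h_\lambda=\mu(\psi_\lambda)$ are nonzero. The moment vector about $z$ is
$$M_z(\mu)=\big(\mu((X-z)^\beta)\big)_{|\beta|<d}.$$
Multiplying the monomials by a fixed cutoff shows that $|M_z(\mu)|\le C$ for $h\in S$ and $z\in\Omega$.

### A Naive Count

One might treat $S$ as a $P$-dimensional box and apply finite-dimensional theory. But the norm does not bound the weights: finite differences have arbitrarily large weights that nearly cancel. The following substitute for a weight bound loses $d-1$ derivatives.

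**Lemma 1.** *If $\mu$ has at most $d$ atoms, all in a convex set $U\ni z$ of bounded diameter, then*
$$|\mu(\varphi)|\le C|M_z(\mu)|\,\|\varphi\|_{C^{d-1}(U)}.$$
*In particular, $|\hat h_\lambda|\le C2^{-j\theta}$ for $h\in S$.*

*Proof.* On the atoms, F2 replaces $\varphi$ by a polynomial in $X-z$ of degree less than $d$, with coefficients $O(\|\varphi\|_{C^{d-1}(U)})$. For the last claim, $\|\psi_\lambda\|_{C^{d-1}}\le C2^{-j\theta}$. ∎

We also need a local version.

**Lemma 2.** *Let $\theta>0$ and $h,g\in S$. Let $\delta_\lambda$ be the distance from $z_\lambda$ to the centres of $g$. Then*
$$|\hat h_\lambda-\hat g_\lambda|\le C\|h-g\|\,(1+2^j\delta_\lambda)^{-\theta}.$$

*Proof.* Write $\delta=\delta_\lambda$. If $2^j\delta$ is at most a large constant, use F1. Otherwise $\psi_\lambda$ is supported within $\delta/2$ of $z_\lambda$, and $\hat g_\lambda=0$. We may assume that this support meets $\Omega$, so $\delta\le C$.

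Take $\zeta\in C_c^\infty(\{|x|<1\})$ equal to one for $|x|\le1/2$. Push the measure of $h$ forward by $x\mapsto(x-z_\lambda)/\delta$ and multiply it by $\zeta$. The result has at most $d$ atoms. Its moments are
$$\langle h-g,\ (\zeta X^\beta)((\cdot-z_\lambda)/\delta)\rangle,$$
because these test functions vanish at the centres of $g$. By (2), the moments are $O(\delta^{-\nu}\|h-g\|)$. Now apply Lemma 1 to $y\mapsto\psi_\lambda(z_\lambda+\delta y)$, whose $C^{d-1}$ norm is $O(2^{-j\nu}(2^j\delta)^{d-1})$. ∎

### The Geometry of the Sparse Ball

Throughout this subsection $\theta>0$. We show that each element of $S$ either has coefficients $O(2^{-j})$, or has its moments close to a set of dimension at most $Q$.

**Collisions along curves.** Let $\mathcal B=\mathbb R[t]/(t^d)$. Define $\Gamma$ as the closure of the set of vectors
$$\big(\kappa(g_1^{\beta_1}\cdots g_n^{\beta_n})\big)_{|\beta|<d},\qquad \kappa\in\mathcal B^*,\quad g_1,\dots,g_n\in t\mathcal B.$$
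These are the moments of combinations of derivatives along a curve, known in algebraic geometry as curvilinear functionals.

If $g_1'(0)\ne0$, an automorphism of $\mathcal B$ sends $g_1$ to $t$. Such $g_1$ are dense, so imposing $g_1=t$ gives the same closure. Thus $\Gamma$ is the closure of a polynomial image of $\mathbb R^{d+(n-1)(d-1)}=\mathbb R^Q$. Applying F3 to the hyperplanes of a grid shows that any fixed bounded part of $\Gamma$ is covered by $C\eta^{-Q}$ sets of diameter $\eta$, for $0<\eta\le1$.

For the next two lemmas let $d\ge2$ and $h\in S$. By merging equal centres and adding zero weights, we arrange exactly $d$ distinct centres. Let $r$ be their diameter, and translate so that $x_1=0$.

If $r\le1/2$, let $\mathcal A$ be the algebra of real functions on the centres, with
$$\|f\|_{\mathcal A}=\inf\Big\{\sum_\beta|p_\beta|:\ \text{the polynomial }\sum_\beta p_\beta X^\beta\text{ equals }f\text{ on the centres}\Big\}.$$
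This norm is submultiplicative and dominates the maximum norm. All monomials have uniformly bounded $C^{d-1}$ norm on $\{|x|\le1/2\}$, so Lemma 1 gives
$$|\mu(f)|\le C\|f\|_{\mathcal A}.\tag{5}$$
Define
$$a=\max_{\|v\|_1=1}\|(v\cdot X)^{d-1}\|_{\mathcal A}\in(0,1].$$
If $r>1/2$, set $a=1$. In both cases $|\mu(X^\beta)|\le Ca$ for $|\beta|=d-1$. In the first case this follows from (5) by polarization.

**Lemma 3.** $\ |\hat h_\lambda|\le C2^{-j\theta}\big(2^{-j}+a\min\{1,2^{-j}/r\}\big)$.

*Proof.* Apply $\mu$ to F2 with $\varphi=\psi_\lambda$. The terms with $m\le d-2$ contribute $O(2^{-j(\theta+1)})$. In the last term, the factors $\mu\big(\prod_{i<d}(X-x_i)_{l_i}\big)$ are $O(a+r)$. The derivatives are $O(2^{-j\theta})$, and they vanish unless $\sum t_ix_i$ lies in a ball of radius $C2^{-j}$.

Choose two centres at distance $r$, and slice $\Sigma_{d-1}$ in the direction that transfers mass between them. On each slice, the last condition selects a length $O(2^{-j}/r)$. By Fubini, the last term is $O\big(2^{-j\theta}(a+r)\min\{1,2^{-j}/r\}\big)$, which suffices. ∎

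The next lemma is the main geometric step. Its proof writes functions on the centres as fractions with a common denominator, as in the rational univariate representation (Rouillier 1999). It then reads the same fractions in $\mathcal B$.

**Lemma 4.** *There is $c_0>0$ such that, if $\varrho=r/a\le c_0$, then $\operatorname{dist}(M_{x_1}(\mu),\Gamma)\le C\varrho$.*

*Proof.* In this proof all norms are those of $\mathcal A$.

*Step 1: fractions.* Let $\xi=v\cdot X$ attain $a$. Put $t_i=\xi(x_i)$, so that $|t_i|\le r$, and
$$\chi(t)=\prod_i(t-t_i)=t^d+\sum_{m<d}\chi_mt^m,\qquad|\chi_m|\le Cr^{d-m}\le C\varrho a^{d-m}.$$
If two $t_i$ were equal, $\xi$ would satisfy a monic equation of degree $d-1$ with lower coefficients $O(r)$. That would give $a\le Cr$. So the $t_i$ are distinct when $c_0$ is small.

Choose $\omega\in\mathcal A^*$ of norm one with $\omega(\xi^{d-1})=a$. Let $H(t,y)$ be the polynomial $(\chi(t)-\chi(y))/(t-y)$. For $f\in\mathcal A$, set
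$$p_f(t)=\omega\big(fH(t,\xi)\big),\qquad b=p_1.$$
The polynomial $p_f$ has degree less than $d$ and coefficients $O(\|f\|)$. Since $H(t_i,\xi)$ vanishes at every centre except $x_i$,
$$p_f(t_i)=f(x_i)\,b(t_i).\tag{6}$$
Write $b=b_0+t\tilde b(t)$. Then $b_0=a+O(r)$ and $b(t_i)=a+O(r)$, so all these numbers lie in $[a/2,2a]$. Therefore $\Lambda f=p_f/b$ defines a linear bijection $\Lambda:\mathcal A\to\mathcal B$. It satisfies $\Lambda1=1$, and $\Lambda^{-1}(p/b)=p(\xi)/b(\xi)$ whenever $\deg p<d$.

*Step 2: the elements $E_m=b_0^{d-1-m}\xi^m/b(\xi)$, for $0\le m<d$, are bounded.* Expand the power of $b_0=b(\xi)-\xi\tilde b(\xi)$. This writes $E_m$ as $(-\tilde b(\xi))^{d-1-m}E_{d-1}$ plus a polynomial in $\xi$ of bounded degree and with bounded coefficients. Thus $\|E_m\|\le C(1+\|E_{d-1}\|)$. On the other hand, $\chi(\xi)=0$ gives
$$E_{d-1}=\frac{\xi^{d-1}}{b_0}-\frac{\tilde b(\xi)\,\xi^d}{b_0\,b(\xi)}=\frac{\xi^{d-1}}{b_0}+\tilde b(\xi)\sum_{m<d}\chi_mb_0^{m-d}E_m.$$
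Hence $\|E_{d-1}\|\le2+C\varrho(1+\|E_{d-1}\|)$. For small $c_0$, all the $E_m$ are bounded.

*Step 3: $\Lambda$ is almost multiplicative.* Define $f*g=\Lambda^{-1}(\Lambda f\,\Lambda g)$, and take $\|f\|,\|g\|\le1$. By (6),
$$p_fp_g=b\,p_{fg}+\chi w$$
for a polynomial $w$. Its coefficients are bounded, because $\chi$ is monic with bounded coefficients. Let $W=\sum_{m<d}W_mt^m$ represent $\chi w/b$ in $\mathcal B$. Then $\Lambda f\,\Lambda g=\Lambda(fg)+W/b$.

The coefficient of $t^m$ in $1/b$ is $O(a^{-m-1})$. Together with the bound on $\chi_m$ and $a\le1$, this gives $|W_m|\le C\varrho a^{d-1-m}$. Now
$$f*g-fg=\frac{W(\xi)}{b(\xi)}=\sum_{m<d}W_mb_0^{m+1-d}E_m.$$
By Step 2 and homogeneity,
$$\|f*g-fg\|\le C\varrho\|f\|\|g\|\qquad(f,g\in\mathcal A).\tag{7}$$

*Step 4: moments.* Let $\tau_l$ be the constant term of $\Lambda X_l$. The operator $f\mapsto X_l*f$ has trace $d\tau_l$, while $f\mapsto X_lf$ has trace $O(r)$. By (7) their difference has norm $O(\varrho)$, and hence trace $O(\varrho)$. So $\tau_l=O(\varrho)$.

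Put $g_l=\Lambda(X_l-\tau_l)\in t\mathcal B$. Repeated use of (7) gives
$$\|\Lambda^{-1}(g_1^{\beta_1}\cdots g_n^{\beta_n})-X^\beta\|\le C\varrho\qquad(|\beta|<d).$$
Apply $\mu$, use (5), and take $\kappa=\mu\circ\Lambda^{-1}$. ∎

**Counting scale by scale.** The next argument follows the approach of (Yomdin and Comte 2004), in which smooth images are covered using polynomial pieces. Diameters of sets of coefficient sequences $\hat h$ are taken in $\ell^\infty$.

**Lemma 5.** *Let $Z$ be a set of parameters $(\alpha,x)\in\mathbb R^P$ on which each centre stays in one dyadic cube of side $2^{-J}$, with $J\ge0$. Suppose that on $Z$ the sequence $\hat h$ has diameter at most $\Delta$, and that $|\hat h_\lambda|\le\Delta2^{J-j}$ for $j\ge J$. For $\delta>0$ and integers $m\ge1$, the set $Z$ splits into at most*
$$C_\delta(J+m)^{C_\delta}2^{m(P+\delta)}$$
*parts on which $\hat h$ has diameter at most $2\Delta2^{-m}$.*

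*Proof.* Put $G=\lceil nd/\delta\rceil$ and $w=\lceil m/G\rceil$. A *part of generation $i$* is a subset of $Z$ on which $\hat h$ has diameter at most $2\Delta2^{-iw}$ and each centre stays in one dyadic cube of side $2^{-J-(i+1)w}$. The set $Z$ splits into $2^{ndw}$ parts of generation zero.

On a part of generation $i$, the coefficients with $j\ge J+(i+1)w$ already vary by at most $2\Delta2^{-(i+1)w}$. The others are polynomials of bounded degree in $(\alpha,x)$, and at most $C(J+(i+1)w)$ of them are not identically zero. Cut the range of each of these into $2^w$ equal intervals, and do the same to each side of the centres' cubes. By F3, this produces at most $(C(J+Gw)2^w)^P$ parts of generation $i+1$ when $i<G$. Iterate $G$ times and use $m\le Gw\le m+G$. ∎

**Proposition 1 (dimension).** *If $\theta>0$, then $c\epsilon^{-D}\le N(\epsilon)\le\epsilon^{-D-o(1)}$ as $\epsilon\to0$.*

*Proof of the upper bound.* If $h,g\in S$ and $\|\hat h-\hat g\|_\infty\le\epsilon$, Lemma 1 gives
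$$\|h-g\|^2\le C\sum_j\min\{\epsilon,2^{-j\theta}\}^2\le C\epsilon^2\log(1/\epsilon).$$
It therefore suffices to cover the coefficient sequences in $\ell^\infty$. If $\theta\ge1$, Lemma 1 and Lemma 5 with $J=0$ do this with $\epsilon^{-P-o(1)}$ sets.

Let $\theta<1$, and fix $r_0\in(0,1/2]$ with $r_0^\theta\le c_0$. Suppose first that $d\ge2$, and that $r\ge r_0$ or $a\le r^{1-\theta}$. Lemma 3 and the inequality $\min\{1,y\}\le y^{1-\theta}$ give
$$|\hat h_\lambda|\le C2^{-j}(1+ar^{\theta-1})\le C2^{-j}.$$
Lemma 5 again covers these elements with $\epsilon^{-P-o(1)}$ sets.

For every remaining element, Lemma 4 puts $M_{x_1}(\mu)$ within $Cr^\theta$ of $\Gamma$. This also holds for $d=1$, where $r=0$ and $\Gamma=\mathbb R$. Let $J^*=\lceil\theta^{-1}\log_2(1/\epsilon)\rceil$. Let $J$ be the largest integer in $[0,J^*]$ with $r\le2^{-J}$, and put $\eta=2^{-J\theta}$. For each $J$, classify the elements by:

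- the dyadic cubes of side $2^{-J}$ containing the centres, with $C2^{nJ}=C\eta^{-n/\theta}$ choices;
- the position of $M_{x_1}(\mu)$ to within $C\eta$, with $C\eta^{-Q}$ choices.

This gives at most $C\eta^{-D}$ classes.

On each class, $\hat h$ has diameter $O(\eta)$. For $j\ge J$ this is Lemma 1. For $j<J$, fix a point $z\in\Omega$ in the cube of $x_1$. Since $M_z(\mu)=M_{x_1}(\mu)+O(2^{-J})$, the vector $M_z(\mu)$ varies by $O(\eta)$ on the class. The Taylor polynomial of $\psi_\lambda$ at $z$ of degree $d-1$ has bounded coefficients, so its integral against $\mu$ also varies by $O(\eta)$. On the convex hull of the centres, the Taylor remainder has $C^{d-1}$ norm at most $C2^{-J}2^{j(1-\theta)}\le C\eta$. Lemma 1 bounds its integral by $C\eta$.

If $J=J^*$, then $\eta\asymp\epsilon$ and no further splitting is needed. Otherwise $r>2^{-J-1}$, and Lemma 3 gives $|\hat h_\lambda|\le C\eta2^{J-j}$ for $j\ge J$. Lemma 5 splits each class into $(\eta/\epsilon)^P\epsilon^{-o(1)}$ parts of diameter $\epsilon$. Since $P\le D$ and $\eta\ge\epsilon$, we have $\eta^{-D}(\eta/\epsilon)^P\le\epsilon^{-D}$. Summing over $J$ finishes the upper bound.

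*Proof of the lower bound.* Confine the centres to $d$ separated cubes and the weights to $[c,2c]$, with $c$ small. Testing against a cutoff around each cube, and against that cutoff times $X_l$, recovers $\alpha_i$ and $\alpha_ix_i$. The parameters are thus Lipschitz functions of $h$, so $N(\epsilon)\ge c\epsilon^{-P}$.

For the other term, take $z\in[1/4,3/4]^n$ and $\kappa_0,\dots,\kappa_{d-1}\in[c,2c]$. Take polynomials $g_l=\sum_{m=1}^{d-1}g_{l,m}t^m$ with $g_{l,m}\in[0,1]$, for $2\le l\le n$. Define
$$V(\varphi)=\sum_{m<d}\frac{\kappa_m}{m!}\,\partial_t^m\varphi\big(z+(t,g_2(t),\dots,g_n(t))\big)\Big|_{t=0}.$$
Replace the Taylor coefficients by divided differences at $0,\delta,\dots,m\delta$. This gives measures with $d$ atoms that converge to $V$ on smooth test functions as $\delta\to0$. For small $c$ they belong to $S$, because $\mathcal H_k$ embeds in $C^{d-1}$. It is therefore enough to separate finitely many functionals $V$ by smooth test functions of bounded norm.

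For fixed $z$, we have
$$V((X-z)_1^i)=\kappa_i,\qquad V\big((X-z)_1^i(X-z)_l\big)=\sum_{m=1}^{d-1-i}\kappa_{i+m}g_{l,m}.$$
For $0\le i\le d-2$, the second system is triangular with diagonal $\kappa_{d-1}\ge c$. All $Q$ parameters are thus Lipschitz functions of the moments. We obtain $c\epsilon^{-Q}$ functionals at $z$ that are $c\epsilon$-separated.

Now let $z$ range over a grid of spacing $\tau=\epsilon^{1/\theta}$. Fix $\varphi\in C_c^\infty(\{|x|<1/2\})$ equal to $X_1^{d-1}$ near zero, and put
$$\varphi_z=\tau^\nu\varphi((\cdot-z)/\tau).\tag{8}$$
These functions have bounded norm by (2). A functional based at $z$ takes the value $\kappa_{d-1}\tau^\theta\ge c\epsilon$ on $\varphi_z$. Those based at other grid points vanish on it. Hence $N(c\epsilon)\ge c\epsilon^{-Q-n/\theta}$. ∎

### From Geometry to Information Gain

The *$\epsilon$-rank* of a kernel on a set is the least dimension of a subspace that comes within $\epsilon$ of every feature vector of the set. It does not depend on the choice of feature map. If $K$ has $\epsilon$-rank $m$ on $S$, then
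$$\gamma_T\le\tfrac m2\log(1+T/\sigma^2)+T\epsilon^2/(2\sigma^2).\tag{9}$$
Indeed, projection splits each Gram matrix into positive semidefinite parts, one of rank at most $m$ and one of trace at most $T\epsilon^2$. Concavity of $\log\det$ then gives (9). This is the projection argument of (Vakili, Khezeli, and Picheny 2021).

We bound the rank by keeping only the large monomials in (3), as is done for holomorphic maps by (Cohen and DeVore 2016).

**Lemma 6.** *Fix $p>0$ and $A\ge1$, and put $L=\log(1/\epsilon)$. Let $e_\lambda$ be vectors with $\|\sum y_\lambda e_\lambda\|\le A\|y\|_2$ for all $y$. Let $w_\lambda\in[0,1]$ satisfy $\sum w_\lambda^p\le AL$. Consider the vectors $v=\sum y_\lambda e_\lambda$ with $\|v\|\le A$, $|y_\lambda|\le Aw_\lambda$, and at most $AL$ nonzero $y_\lambda$.*

*If $\rho$ is supported in $(0,1]$ and $\epsilon\le\eta\le1$, then $K$ has $\eta$-rank at most $\eta^{-p}e^{o(L)}$ on these vectors. The $o(L)$ term depends only on $p$ and $A$.*

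*Proof.* Let $m_0=\lceil4L/\log L\rceil$. In (3), truncate both the direct sum and the Taylor series of the exponential at degree $m_0$. The error is at most $C^{m_0}/\sqrt{m_0!}=o(\epsilon)$.

Expand over multi-indices:
$$v^{\otimes m}/\sqrt{m!}=\sum_{|\mathbf m|=m}y^{\mathbf m}e_{\mathbf m}.$$
Each $e_{\mathbf m}$ is a sum of at most $m!$ tensors $e_{\lambda_1}\otimes\dots\otimes e_{\lambda_m}$ with distinct index tuples, divided by $\sqrt{m!}$. Hence $\|e_{\mathbf m}\|\le A^m$.

For a given $v$, at most $\binom{\lceil AL\rceil+m_0}{m_0}=e^{o(L)}$ terms are nonzero. Discarding those with $w^{\mathbf m}<\eta'$ therefore costs at most $\eta'e^{o(L)}$. This is at most $\eta/2$ for a suitable $\eta'=\eta e^{-o(L)}$.

With $z=1/\log L$, the number of retained multi-indices is at most
$$\eta'^{-p}z^{-m_0}\prod_\lambda(1-zw_\lambda^p)^{-1}\le\eta'^{-p}z^{-m_0}e^{2zAL}=\eta^{-p}e^{o(L)}.$$
The approximations lie in the span of the functions $u\mapsto u^{i+|\mathbf m|/2}e_{\mathbf m}$, with $i\le m_0$ and $\mathbf m$ retained. ∎

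**Proposition 2.** *If $\theta>0$, the $\epsilon$-rank of $K$ on $S$ is at most $\epsilon^{-q-o(1)}$.*

*Proof.* Fix $p>q$, and a finite $s'<s$ with $ps'>D$. Split $\rho$ over the blocks $I_0=(0,1]$ and $I_i=(4^{i-1},4^i]$ for $i\ge1$. These give orthogonal components of $\Phi$, and $\rho(I_i)\le C4^{-is'}$. Discard the blocks with $2^{is'}>1/\epsilon$, at a cost of $O(\epsilon)$.

For a remaining block, put $\ell=2^{-i}$ and $\eta=\epsilon2^{is'}$. By Proposition 1, $C\ell^{-ps'}$ balls of radius $\ell$ cover $S$. On the ball centred at $g\in S$, use the variable $v=(h-g)/\ell$. In this variable, the normalized kernel of the block has mixing measure supported in $(0,1]$, and its feature map is 1-Lipschitz.

By Lemma 1, truncating $v$ at level $C\log(1/\epsilon)$ changes it by at most $\epsilon$. Only $O(\log(1/\epsilon))$ nonzero coefficients remain. By Lemma 2, they are bounded by $Cw_\lambda$, where $w_\lambda=(1+2^j\delta_\lambda)^{-\theta}$. Since $p\theta>n$, the sum of $w_\lambda^p$ over any one level is bounded by a constant.

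Lemma 6 now gives accuracy $2\eta$ on this ball with $\eta^{-p}\epsilon^{-o(1)}$ dimensions. Over all the balls, the block needs
$$C\ell^{-ps'}\eta^{-p}\epsilon^{-o(1)}=\epsilon^{-p-o(1)}$$
dimensions. After restoring its mass, its error is $2\eta\sqrt{\rho(I_i)}=O(\epsilon)$. Sum over the $O(\log(1/\epsilon))$ blocks, absorb the logarithm in the error, and let $p\downarrow q$. ∎

### Theoretical Results

Our lower bounds use the usual change of measure (Scarlett, Bogunovic, and Cevher 2017), in the following form.

**Lemma 7.** *Let $f_1,\dots,f_M$ satisfy $\|f_i\|_K\le B$, $\sup_Sf_i\ge\Delta$, and $\sum_if_i(h)^2\le A\Delta^2$ on $S$. If $M\ge16A(1+T\Delta^2/\sigma^2)$, then $R_T^*\ge T\Delta/4$.*

*Proof.* Let $T_i$ count the rounds with $f_i(h_t)>\Delta/2$. Each round counts for at most $4A$ indices. So under the zero objective, the average over $i$ of $\mathbb ET_i/T$ is at most $1/4$. The average Kullback–Leibler divergence from this law to the law under $f_i$ is at most $TA\Delta^2/(2M\sigma^2)\le1/32$. By Pinsker's inequality, some $i$ has $\mathbb E_{f_i}T_i\le T/2$. Each of the other rounds costs at least $\Delta/2$. ∎

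**Theorem 1.** *Let $k$ be Matérn-$\nu$.*

*(a) If $d\ge\nu+1$, then $\gamma_T=\Theta(T)$ and $R_T^*=\Theta(T)$. A sample of $\mathcal{GP}(0,K)$ is almost surely unbounded above on $S$.*

*(b) If $d<\nu+1$, then with $q$ as in (1),*
$$\gamma_T=T^{\frac q{2+q}+o(1)},\qquad R_T^*=T^{\frac{1+q}{2+q}+o(1)}.$$

*(c) Let $d<\nu+1$ and $f\sim\mathcal{GP}(0,K)$, with posterior mean $m_t$ and standard deviation $\sigma_t$. Let $h_t$ maximize $m_{t-1}+\beta_t^{1/2}\sigma_{t-1}$ over $S$ to within $t^{-2}$. For a suitable $\beta_t=O(\log(2t/\delta))$, with probability at least $1-\delta$,*
$$R_T\le C\sqrt{T\beta_T\gamma_T}+\pi^2/3\qquad\text{for all }T.$$

*Proof.* Fix $u_1$ with $\rho((0,u_1])>0$. For $\varphi\in\mathcal H_k$, put
$$F_\varphi(h)=\langle h,\varphi\rangle\int_{(0,u_1]}\sqrt u\,e^{-u\|h\|^2/2}\rho(du).$$
The $m=1$ component of (3) shows that $\|F_\varphi\|_K\le\|\varphi\|$. On $S$, the integral lies between two positive constants.

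*(a)* Let $\mu_\tau$ be the difference quotient of order $d-1$ and step $\tau$ along the first axis. It has $d$ atoms, and its squared norm is comparable to
$$\int\Big|\frac{e^{\mathrm i\tau\omega_1}-1}{\tau}\Big|^{2(d-1)}(1+|\omega|^2)^{-\nu-n/2}d\omega.$$
By Fatou's lemma this tends to infinity as $\tau\to0$, including when $\nu=d-1$. Meanwhile $\mu_\tau(\varphi)$ stays bounded for each $\varphi$ in the dense set $C_c^\infty$. The normalized elements of $S$ therefore tend weakly to zero.

Choose among them unit vectors $g_1,g_2,\dots$ with $|\langle g_i,g_{i'}\rangle|\le2^{-i-i'}$ for $i\ne i'$. Their Gram matrix lies between $\frac12I$ and $\frac32I$. By the $m=1$ component of (3), their $K$-Gram matrix dominates $cI$, so $\gamma_T\ge cT$.

Also $\sum_i\langle h,g_i\rangle^2\le3/2$ on $S$. Lemma 7 thus applies to arbitrarily many of the functions $BF_{g_i}$ with constant $\Delta$, and gives $R_T^*\ge cT$. Both linear upper bounds are immediate.

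Under the prior, the variables $f(g_i)$ have correlations at most some $c_1<1$. Slepian's inequality compares them with $\sqrt{c_1}Z_0+\sqrt{1-c_1}Z_i$, for independent standard normals $Z_i$. Hence $\sup_if(g_i)=\infty$ almost surely.

*(b), upper bounds.* Proposition 2 and (9), with $\epsilon=T^{-1/(2+q)}$, give the bound on $\gamma_T$. By (4) and Proposition 1, a net of size polynomial in $T$ approximates $\sup_Sf$ to within $1/T$ for all admissible $f$. Running F4 on that net with $\delta=1/T$ gives
$$R_T^*\le T^{o(1)}\sqrt{T\gamma_T}+C.\tag{10}$$

*(b), lower bounds.* Fix $0<q'<q$. For every small $\Delta$, we construct at least $c\Delta^{-q'}$ functions as in Lemma 7, with $A$ constant. Taking $\Delta=cT^{-1/(2+q')}$ then gives $R_T^*\ge cT^{(1+q')/(2+q')}$. The lower bound on $\gamma_T$ follows from (10).

If $q=n/\theta$, use small constant multiples of $F_{\varphi_z}$, with $\varphi_z$ from (8) and $\tau^\theta\asymp\Delta$. There are at least $c\tau^{-n}$ of them. The proof of Proposition 1 shows that each supremum is at least $c\tau^\theta$. At any $h\in S$, at most $d$ of them are nonzero, and each is $O(\tau^\theta)$ by Lemma 1.

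If $q=D/s$, choose $s''>s$ with $D/s''>q'$. Put $u_0=\Delta^{-2/s''}$ and $\rho_0=\rho((u_0,\infty))$, so that $\Delta^2/\rho_0\to0$. By Proposition 1, $S$ contains $M=\lceil\Delta^{-q'}\rceil$ points $g_i$ at mutual distances at least $u_0^{-1/2}\log u_0$. Define
$$f_i(h)=\frac\Delta{\rho_0}\int_{u>u_0}e^{-u\|h-g_i\|^2/2}\rho(du).$$
Then $f_i(g_i)=\Delta$. Restricting $\Phi(g_i)$ to $u>u_0$ shows that $\|f_i\|_K\le\Delta/\sqrt{\rho_0}\le B$. Any $h$ is closer than half the separation to at most one $g_i$. Therefore
$$\sum_if_i(h)^2\le\Delta^2\big(1+Me^{-(\log u_0)^2/4}\big)\le2\Delta^2.$$

*(c)* By (4), Proposition 1 and the entropy bound of (Dudley 1967), $f$ has a uniformly continuous version with
$$\mathbb E\sup_{g,h\in S,\ \|g-h\|\le\epsilon}|f(g)-f(h)|\le C\epsilon^{s_0/2}.$$
Let $S_t$ be a minimal net of radius $c(\delta t^{-4})^{2/s_0}$. By Markov's inequality, with probability at least $1-\delta/2$ we have $\sup_Sf\le\max_{S_t}f+t^{-2}$ for all $t$.

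The rest follows (Srinivas et al. 2012). Set $\beta_t=2\log(4t^2(|S_t|+1)/\delta)$. With probability at least $1-\delta/2$, the bound $|f-m_{t-1}|\le\beta_t^{1/2}\sigma_{t-1}$ holds on $S_t\cup\{h_t\}$ for all $t$. Round $t$ then costs at most $2\beta_t^{1/2}\sigma_{t-1}(h_t)+2t^{-2}$. Apply Cauchy–Schwarz and their inequality $\sum_{t\le T}\sigma_{t-1}^2(h_t)\le2\gamma_T/\log(1+\sigma^{-2})$. ∎

There are two simple ways to avoid the threshold.

**Theorem 2.** *(a) If $k$ is the RBF kernel, the conclusions of Theorem 1(b,c) hold for every $d$ with $q=P/s$. If $K$ is also RBF, then $\gamma_T=O((\log T)^{P+1})$.*

*(b) Let $k$ be Matérn-$\nu$ and $K$ be RBF. Add to $S$ the constraint $\sum_i|\alpha_i|\le A$, for a fixed $A>0$. Then the conclusions of Theorem 1(b,c) hold for every $d$ with $q=n/\nu$.*

*Proof.* *(a)* Rescale space so that $k$ has unit bandwidth. Put $\tilde\mu=e^{-|X|^2/2}\mu$ and $y_\beta=\tilde\mu(X^\beta)/\sqrt{\beta!}$. The map $h\mapsto(y_\beta)$ is a linear isometry into $\ell^2$.

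Fix any $\nu>2d$. Comparing spectral densities, the RBF norm of a measure is at most $C$ times its Matérn-$\nu$ norm. For measures with at most $2d$ atoms in $\Omega$ the converse also holds, because Lemma 1 applied to $\tilde\mu$ gives $|\mu(\varphi)|\le C\|y\|_2\|\varphi\|_{C^{2d-1}}$.

Consequently Proposition 1 holds with $D=P$, and the coefficient bounds of Lemmas 1 and 2 remain valid. Replace each $e_\lambda$ by its image under the bounded map from Matérn to RBF expansions. The proof of Proposition 2 then gives the exponent $\max\{P/s,n/\theta\}$, and we let $\nu\to\infty$.

The rest of the proof of Theorem 1(b,c) is unchanged, except that $q=0$ needs the bound $R_T^*\ge c\sqrt T$. For this, use the objectives $\pm cT^{-1/2}F_\varphi$ with $0\ne\varphi\in S$. Their observation laws have total variation distance at most $1/2$. Since $F_\varphi$ is odd and $S=-S$, their regrets at any query sum to $2cT^{-1/2}\sup_SF_\varphi$.

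Now let $\rho=\delta_u$. The features can be taken to have coordinates
$$e^{-u\|h\|^2/2}\prod_\beta\frac{(\sqrt u\,y_\beta)^{m_\beta}}{\sqrt{m_\beta!}}.$$
Apart from the common scalar factor, each is a polynomial of degree $\sum_\beta m_\beta(|\beta|+1)$ in the $P$ parameters of $\tilde\mu$. Lemma 1 gives $|y_\beta|\le C^{|\beta|+1}/\sqrt{\beta!}$ on $S$. So the sum of the squared coordinates, each weighted by $4^{\text{degree}}$, is at most
$$\exp\Big(u\sum_\beta4^{|\beta|+1}y_\beta^2\Big)\le C.$$
Discarding degrees above $m$ costs $O(2^{-m})$, and leaves vectors in a space of dimension at most $\binom{m+P}P$. Take $m=\lceil\log_2T\rceil$ in (9).

*(b)* Now $|\hat h_\lambda|\le C2^{-j\nu}$, and $O(2^{jn})$ wavelets of level $j$ meet $\Omega$. Rescale by the bandwidth of $K$ and truncate at level $C\log(1/\epsilon)$. Lemma 6, with $w_\lambda=2^{-j\nu}$ on these wavelets, gives $\epsilon$-rank at most $\epsilon^{-p-o(1)}$ for every $p>n/\nu$. Nets have polynomial size, because $h$ is a Hölder function of bounded parameters.

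For the lower bound, use $F_{\varphi_z}$ again. These functions are now $O(\tau^\nu)$ on the domain, and a single centre attains $c\tau^\nu$. The rest is as in Theorem 1. ∎

## Examples

Table 1 evaluates the results for a Matérn-$5/2$ RKHS on $[0,1]^3$. With three centres, a set described by twelve parameters has dimension thirteen. With four centres, no algorithm has sublinear worst-case regret.

Table 1: Dimension of $S$ and exponent of $R_T^*$ for $\nu=5/2$ and $n=3$.

| Centres | Parameters | Dimension | Exponent, RBF $K$ | Exponent, Matérn-$3/2$ $K$ |
|---|---|---|---|---|
| 1 | 4 | 4 | 11/16 | 11/14 |
| 2 | 8 | 8 | 3/4 | 19/22 |
| 3 | 12 | 13 | 7/8 | 29/32 |
| 4 | 16 | $\infty$ | 1 | 1 |

With bounded weights, every entry in the RBF column becomes $11/16$.

The experiments of (Vien, Zimmermann, and Toussaint 2018) use 2, 3 and 16 centres. When both kernels are RBF, Theorem 2(a) shows that UCB over any of these sparse balls has regret at most $\sqrt T$ times a power of $\log T$ under the prior. With a Matérn RKHS and only the norm constraint, 16 centres would require $\nu>15$.

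## Conclusion

The sparsity level of BFO determines whether its search problem is learnable. In a Matérn RKHS each additional centre removes one derivative, and regret becomes linear when none is left. Before that point, formula (1) gives the exact exponents of covering numbers, information gain and minimax regret.

Our rates hold for fixed $d$ and fixed hyperparameters, up to subpolynomial factors, and regret is measured against the best sparse function. The lower bounds apply to every method whose queries lie in $S$. The Bayesian guarantee is an upper bound only, and it requires maximizing the acquisition over $S$. We have not analysed the variant that maximizes over the whole ball and sparsifies afterwards.
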